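# Sharp Horizons for the Advantage of Muon from Data-Induced Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem shows that exact-polar Muon with line search has smaller successive loss ratios than gradient descent (GD) on a quadratic network with anisotropic, non-centered Gaussian inputs. It covers about $\log(1/\Delta)/\log\kappa$ steps, where $\kappa$ is a condition number and $\Delta$ collects the initialization, alignment, and sampling errors. Its sample size is therefore exponential in the number of steps. We determine how long the advantage lasts. For comparable response weights or a strong mean, it persists for $(2\log(1/\Delta)-O(\log\kappa))/\log(1/q)$ steps, where $q$ is Muon's limiting loss ratio. The sample size does not depend on the input dimension, and GD can need exponentially more iterations than Muon as a function of the rank. Under a generic non-resonance condition, one fixed sample admits initializations from which the advantage holds at every iteration. For a strong mean, our uniform horizon is optimal, including the constant 2: there are admissible initializations from which GD then becomes faster and overtakes Muon.

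## 1 Introduction

### 1.1 Background and Motivation

Muon [2] replaces a matrix update by its polar factor. The paper [1] traces an advantage of this operation to the input distribution. In a quadratic network, a large input mean creates one stiff parameter direction. From a balanced initial displacement, Muon then follows a two-cycle of directions with a constant loss ratio $q$, which is smaller than the ratio of GD. Theorem 4.1 of [1] carries this comparison to the nonlinear empirical loss for $O(\log(1/\Delta)/\log\kappa)$ steps.

This horizon is short in the regime that motivates the model. As the mean amplitude $\mu$ grows, the gain per step has order $\mu^{-4}$, while the horizon shrinks. Certifying even a factor of two between the losses then takes $\exp(\Omega(\mu^4))$ samples. The reason is that the proof lets errors grow by a power of $\kappa$ at each step. We compute their true growth rate.

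**Main results.** We keep the model, the algorithms, and the initialization set of [1], and we weaken its assumption on the mean.

1. Theorem 4.1 gives an explicit horizon. For comparable weights or a strong mean, it lasts until Muon's relative loss is $\kappa^{O(1)}\Delta^2$. For large $\mu$, it is longer than that of [1] by a factor of order $\mu^4\log\mu$. The gap per step is at least three times larger, and the sampling error is dimension-free. The theorem also gives a ratio of iteration counts that can be exponential in the rank.
2. Theorem 4.2 gives the advantage at all iterations on one fixed sample, from suitable sample-dependent initializations.
3. Theorem 4.3 shows that, for a strong mean, the horizon of Theorem 4.1 is optimal to leading order.

### 1.2 Related Work

The closest work is [1]. The model, the restricted curvature matrix, the balanced direction, and the quadratic two-cycle all come from that paper. Wang et al. [3] compare Muon and GD on a quadratic with two curvature groups. Davis and Drusvyatskiy [4] give a one-step criterion that favors spectral updates for spiked activations.

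On matrix quadratics, Gonon et al. [5] show numerically that a one-step advantage need not give a faster trajectory. Shulgin et al. [6] give exact line-search formulas, identify the starts from which one polar step suffices, and exhibit an alternating local winner. Ma et al. [7] obtain condition-number-free rates for matrix factorization with scheduled steps. Braun et al. [8] analyze population phase retrieval on an invariant manifold. Sampling destroys the invariant diagonal structure in our setting, so stability transverse to that structure is the central issue.

Our GD estimates are nonlinear versions of monotonicity properties that go back to Akaike [9] and Forsythe [10]. We also use the Łojasiewicz finite-length argument [11] and the classical Lyapunov–Perron construction of stable orbits.

**Organization and notation.** Section 2 sets up the model, Section 3 studies the quadratic two-cycle, and Section 4 states the theorems. All proofs are in Appendix A. An unmarked norm is Euclidean on vectors, matrices, and tensors, and is the induced norm on linear operators. For $z\in\mathbb R^r$, $\operatorname{diag}(z)$ is padded with zero rows when a $d\times r$ matrix is needed. The letter $C$ denotes a universal constant that may change between occurrences.

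## 2 Model and Population Curvature

### 2.1 Data and Response Model

Both algorithms commute with orthogonal changes of basis on either side, so we write the model of [1] in its natural coordinates. Let $d\ge r\ge3$, let $\mu,\gamma>0$ and $0<\rho<1$, and let $\bar u$ be a unit vector. The inputs $x_1,\dots,x_N$ are independent copies of

$$x\sim\mathcal N\big(\mu\bar u,\operatorname{diag}(s_1,\dots,s_d)\big),\qquad s_i=\gamma\rho^{i-1}.$$

The responses are $y_n=\|W_\star^\top x_n\|^2$, where $W_\star=\operatorname{diag}(\sigma_1,\dots,\sigma_r)\in\mathbb R^{d\times r}$ and $\sigma_j>0$.

Let $\star\in\{1,\dots,r\}$ be an index maximizing $|\bar u_j|$, with signs chosen so that $\bar u_\star\ge0$. Put $\delta=\|\bar u-e_\star\|$, where $e_j$ is a standard basis vector. We call $J=\{1,\dots,r\}\setminus\{\star\}$ the tail, and write vectors in $\mathbb R^r$ as $(z_\star,z_J)$.

### 2.2 Training Objective and Algorithms

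The empirical loss is

$$\mathcal L_N(W)=\frac1{2N}\sum_{n=1}^N\big(\|W^\top x_n\|^2-y_n\big)^2.$$

At a point with gradient $G$, GD moves along $-G$. Muon moves along $-\operatorname{polar}(G)=-G(G^\top G)^{-1/2}$. Each method stops at the first positive strict local minimizer on its ray. For $\mathrm A\in\{\mathrm M,\mathrm G\}$ and a common start $W_0$, define

$$R_k^{\mathrm A}=\frac{\mathcal L_N(W_{k+1}^{\mathrm A})}{\mathcal L_N(W_k^{\mathrm A})},\qquad T^{\mathrm A}(\omega)=\min\{k:\mathcal L_N(W_k^{\mathrm A})\le\omega\mathcal L_N(W_0)\}.$$

### 2.3 Population Curvature

Let $\mathcal H_0$ be the population Hessian at $W_\star$ when $\bar u=e_\star$, and let $Q(Z)=\frac12\langle Z,\mathcal H_0Z\rangle$. Set

$$m_i=s_i+\mu^2\mathbf 1_{\{i=\star\}},\qquad b_j=2\sigma_jm_j,\qquad c_j=2b_j^2\ \ (j\in J),\qquad c_\star=8\sigma_\star^2s_\star(2\mu^2+s_\star).$$

A *pair* is an index $(i,j)$ with $j\le r$ and $j<i\le d$. For a pair, let $\chi_{ij}(Z)=\sigma_jZ_{ij}+\sigma_iZ_{ji}$, omitting the second term when $i>r$.

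**Proposition 2.1.** *Let $K=bb^\top+\operatorname{diag}(c)\succ0$. If $z$ is the diagonal of $Z$, then*

$$2Q(Z)=z^\top Kz+\sum_{\text{pairs}}4m_im_j\,\chi_{ij}(Z)^2.\tag{2.1}$$

*In particular, $\ker\mathcal H_0=\{W_\star\Omega:\Omega^\top=-\Omega\}$.*

The proof is in Appendix A.1.

## 3 A Warm-up: The Quadratic Two-Cycle and Its Stability

Let $b_{\min}$ and $b_{\max}$ be the extreme values of $b_j$ over $J$, and put

$$S=\sum_{j\in J}b_j,\qquad S_2=\sum_{j\in J}b_j^2,\qquad A=b_\star^2+c_\star,\qquad B=b_\star S,\qquad D=S^2+2S_2.$$

**Assumption 3.1.** *We have $\mu^2\ge s_\star$ and $b_\star\ge\max\{4S,8b_{\max}\}$. In addition, either (a) $b_\star\ge4S_2/b_{\min}$ or (b) $2\sigma_\star s_\star\ge b_{\max}$.*

The assumption of [1] reads $\mu^2>s_\star+2S_2/(\sigma_\star b_{\min})$. It implies ours, because $S_2/b_{\min}\ge\max\{S,2b_{\max}\}$. Alternative (b) extends an observation in [1] about equal weights, and it allows a mean that does not grow with $r$.

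On diagonal matrices, Muon for $Q$ moves along $-\operatorname{sign}(Kz)$. Define

$$p^\pm=(\pm1,\mathbf 1),\qquad z^\pm=\Big(\frac{\pm D-B}{A\mp B},\mathbf 1\Big),\qquad g^\pm=Kz^\pm,\qquad Z_{\rm bal}=\frac{\operatorname{diag}(z^-)}{\|z^-\|},$$

$$q=\frac{(A-D)^2}{(A+D)^2-4B^2},\qquad w=\frac{g_J^-}{|g_\star^-|},\qquad u=\|w\|^2,\qquad \bar g=\tfrac34(1-q)(1-u).$$

**Proposition 3.1.** *Under Assumption 3.1, the following hold for $Q$.*

1. *We have $g_j^+\ge g_j^-\ge b_j^2$ for $j\in J$, and $\pm g_\star^\pm=\sum_{j\in J}g_j^\pm$. Hence $0<u<1$.*
2. *Muon maps $z^\pm$ to $(1-\alpha_\pm)z^\mp$, with step $\alpha_\pm=2|g_\star^\pm|/(A\pm2B+D)\in(0,1)$ and loss ratio $q$. Moreover, $q=(1-\alpha_-)(1-\alpha_+)>0.46$ and $4S_2/A\le1-q\le16S^2/A$.*
3. *The GD loss ratio at $z^-$ is at least $q+(1+u/3)\bar g$.*

The proof is in Appendix A.2. The cycle is that of [1], and part 3 sharpens its gap.

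We now linearize the cycle in all $dr$ directions. With the convention $\sigma_i=p_i^\pm=g_i^\pm=0$ for $i>r$, define for each pair

$$\theta_{ij}^\pm=\frac{4\alpha_\pm m_im_j(\sigma_j-p_i^\pm p_j^\pm\sigma_i)^2}{|g_i^\pm|+|g_j^\pm|},\qquad \pi_{ij}=(1-\theta_{ij}^-)(1-\theta_{ij}^+).$$

The growth factor and the non-resonance margin are

$$\Theta=\max\Big\{1,\max_{ij}|\pi_{ij}|\Big\},\qquad \vartheta=\min\Big\{q,\ 1-q,\ \min_{ij}\big||\pi_{ij}|-q\big|\Big\}.$$

Let $\mathcal M$ be the derivative at $Z_{\rm bal}$ of two Muon steps for $Q$, followed by the orthogonal projection onto $(\ker\mathcal H_0)^\perp$.

**Proposition 3.2.** *Suppose Assumption 3.1 holds.*

1. *The operator $\mathcal M$ is self-adjoint for a Euclidean norm $|\cdot|$ that is within a factor $\kappa^C$ of $\|\cdot\|$, with $\kappa$ as in (4.2). It satisfies $\mathcal MZ_{\rm bal}=qZ_{\rm bal}$, and its remaining eigenvalues are $0$, $1$, and the $\pi_{ij}$. Thus $|\mathcal M|=\Theta$.*
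2. *We have $\Theta=1$ and $\|\mathcal H_0\|\le2A$ whenever*
$$b_\star\ge4(\sigma_{\max}/\sigma_{\min})\,b_{\max}.\tag{3.1}$$
3. *With the other parameters fixed, $\vartheta>0$ for all but finitely many admissible $\mu$.*

The proof is in Appendix A.3. Condition (3.1) follows from Assumption 3.1 when $\sigma_{\max}\le2\sigma_{\min}$. It holds for arbitrary weights once $\mu$ is large.

## 4 Main Results

As in [1], consider initializations with

$$0<\|W_0-W_\star\|\le\varepsilon\sigma_{\min},\qquad\Big\|\frac{W_0-W_\star}{\|W_0-W_\star\|}-Z_{\rm bal}\Big\|\le\varepsilon.\tag{4.1}$$

Fix $0<\zeta<1$ and set

$$\kappa=\frac{1+\mu^2/s_\star}{(1-\rho)^2}\,\frac{\sigma_{\max}}{\rho^{r-1}\sigma_{\min}},\qquad\varepsilon_N=\sqrt{\frac{\log^3(e^2/\zeta)}N},\qquad\Delta_0=\varepsilon_N+\delta,\qquad\Delta=\varepsilon+\Delta_0.\tag{4.2}$$

Here $\kappa$ is the quantity $\kappa_{\rm act}$ of [1]. The sampling error in [1] is the larger quantity $\sqrt{dr\log^3(dr/\zeta)/N}$.

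### 4.1 Sharp-Horizon Muon–GD Advantage

**Theorem 4.1.** *There are universal constants $C_1,c_0>0$ with the following property. Suppose Assumption 3.1 holds and $\varepsilon_N\le1$. With probability at least $1-\zeta$, the statements below hold simultaneously for all $\varepsilon>0$ and all $W_0$ satisfying (4.1).*

*For every integer $T\ge1$ with*

$$T\le\frac{2\log(1/\Delta)-C_1\log\kappa}{\log(\Theta/q)},\tag{4.3}$$

*both methods are defined and have positive losses through step $T$, and*

$$R_k^{\rm G}-R_k^{\rm M}\ge\bar g\qquad(0\le k<T).\tag{4.4}$$

*For $k\le T$ we also have $\mathcal L_N(W_k^{\rm M})\le\min\{2q^k\mathcal L_N(W_0),\,(1-\bar g)^k\mathcal L_N(W_k^{\rm G})\}$.*

*If (3.1) holds, then $\Theta=1$, and every accuracy $\omega\in[\kappa^{2C_1}\Delta^2,\kappa^{-C_1}]$ satisfies*

$$T^{\rm M}(\omega)\le\frac{3\log(1/\omega)}{1-q},\qquad T^{\rm G}(\omega)\ge\frac{c_0}{r^{3/2}}\Big(\frac{b_{\max}}{b_{\min}}\Big)^2\,T^{\rm M}(\omega).\tag{4.5}$$

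The proof is in Appendix A.7. Since $\Theta/q\le\kappa^C$, this result contains Theorem 4.1 of [1], up to the choice of universal constants. The gap proved there is $\frac14(1-q)(1-u)\frac{A-D}{A+B}\le\bar g/3$. Two regimes show the size of the improvement.

*Strong mean.* Let $\mu$ grow with the other parameters fixed. Then $1-q\asymp\mu^{-4}$ and $\kappa\asymp\mu^2$. For $\Delta\le\kappa^{-C_1}$, the horizon (4.3) has order $\mu^4\log(1/\Delta)$, against $\log(1/\Delta)/\log\mu$ in [1]. Any fixed factor between the two losses is now reached with $N$, $1/\varepsilon$, and $1/\delta$ polynomial in $\mu$.

*Large rank.* Take $\star=1$, equal weights, and $\mu^2=8\gamma/(1-\rho)$. Assumption 3.1 and (3.1) then hold for all $r$ and $d$. In the accuracy range of (4.5), Muon needs $O_\rho(\log(1/\omega))$ steps. GD needs at least $c_0r^{-3/2}\rho^{-2(r-2)}$ times as many.

### 4.2 Extension to All Iterations

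The errors $\varepsilon_N$ and $\delta$ enter (4.3) because (4.1) is centered on a population direction. Moving the center slightly removes them from the horizon.

**Theorem 4.2.** *Suppose Assumption 3.1 holds and $\Delta_0\le\vartheta^2\kappa^{-C_1}$. On the event of Theorem 4.1, for every sufficiently small $t>0$ (depending on the sample), there is a matrix $\widehat W_0$ with $\|\widehat W_0-W_\star-tZ_{\rm bal}\|\le t\sqrt{\Delta_0}$ and the following properties.*

1. *From $\widehat W_0$, we have $R_k^{\rm G}-R_k^{\rm M}\ge\bar g$ for every $k\ge0$. Under (3.1), the bounds (4.5) hold for every $0<\omega\le\kappa^{-C_1}$.*
2. *From any $W_0$ with $\|W_0-\widehat W_0\|\le\varepsilon t$, inequality (4.4) holds whenever*
$$1\le T\le\frac{\log(1/\varepsilon)-C_1\log\kappa}{\log(\Theta/q)}.$$

The proof is in Appendix A.8. A single sample of size $\kappa^C\vartheta^{-4}\log^3(e^2/\zeta)$ therefore serves every horizon and every accuracy, at a fixed level of misalignment $\delta$.

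### 4.3 Optimality of the Horizon

**Theorem 4.3.** *Fix $d,r,\gamma,\rho,\star$ and the weights, and let $\mu$ be sufficiently large. For every sufficiently small $\varepsilon>0$ there is an integer*

$$k_\varepsilon\le\frac{2\log(1/\varepsilon)+C\log\kappa}{\log(1/q)}$$

*with the following property. Let $T$ be sufficiently large, and let $\Delta_0$ be sufficiently small given $\varepsilon$ and $T$. On the event of Theorem 4.1, there is a nonempty open set of initializations satisfying (4.1) for which*

$$R_k^{\rm M}>R_k^{\rm G}\quad(k_\varepsilon\le k<T),\qquad\mathcal L_N(W_T^{\rm M})>\mathcal L_N(W_T^{\rm G}).$$

The proof is in Appendix A.9. In this regime $\Theta=1$, and we may take $\Delta\le2\varepsilon$. Hence (4.3) is sharp up to the $O(\log\kappa)$ term in its numerator. In particular, the all-iteration conclusion of Theorem 4.2 cannot extend to the whole set (4.1).

## 5 Conclusion

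For comparable weights or a strong mean, Muon keeps its advantage until its relative loss reaches the square of the perturbation level, up to conditioning factors. Suitable initializations keep the advantage forever, while others lose it at the predicted time.

As in [1], the results are local and concern exact polar steps without momentum. Theorem 4.2 is an existence result, optimality is proved only for a strong mean, and the powers of $\kappa$ are not optimized. We have not revisited the SignGD comparison of [1].

## Appendix A: Proofs

Rescaling $x$ and $W$ changes neither the loss ratios nor $q,u,\pi_{ij},\kappa$. We therefore take $\gamma=\sigma_{\min}=1$. Under Assumption 3.1 we have $\kappa\ge2$, so numerical constants can be absorbed into $\kappa^C$. Each of $\mu^2$, $\sigma_{\max}$, $1/s_r$, $\sum_is_i$, and $r$ is at most $\kappa$; for $r$, use $rs_r\le1/(1-\rho)$. The constant $C_1$ is chosen last, and no exponent $C$ depends on it.

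### A.1 Proof of Proposition 2.1

We have $2Q(Z)=4\,\mathbb E(\sum_{i,j}\sigma_jZ_{ij}x_ix_j)^2$. The coordinates of $x$ are independent, and only $x_\star$ has nonzero mean.

A product $x_ix_j$ with $i\ne j$ has second moment $m_im_j$. It is orthogonal to every square and to every other such product, because some centered coordinate then appears to an odd power. Finally,

$$\mathbb Ex_i^2x_j^2=m_im_j+\mathbf 1_{\{i=j\}}\operatorname{Var}(x_j^2),\qquad4\sigma_j^2\operatorname{Var}(x_j^2)=c_j.$$

This proves (2.1). The form vanishes exactly when $z=0$ and all $\chi_{ij}(Z)=0$, that is, when $Z=W_\star\Omega$ with $\Omega$ skew. ∎

### A.2 Proof of Proposition 3.1

Assumption 3.1 gives $B\le A/4$ and $D\le3S^2\le3A/16$. Also $AD-B^2=c_\star S^2+2AS_2\in[2AS_2,3AS^2]$.

*Part 1.* Direct multiplication gives

$$\pm g_\star^\pm=\sum_{j\in J}g_j^\pm=\frac{AD-B^2}{A\mp B},\qquad g_j^\pm=b_j(2b_j+\tau_\pm),\qquad\tau_\pm:=b^\top z^\pm=\frac{Sc_\star\pm2b_\star S_2}{A\mp B}.\tag{A.1}$$

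Clearly $\tau_+\ge|\tau_-|$. Under (a), $\tau_-\ge-2S_2/b_\star\ge-b_{\min}/2$. Under (b), $c_\star\ge4b_\star\sigma_\star s_\star\ge2b_\star b_{\max}$, so $\tau_-\ge0$. This proves part 1.

*Part 2.* The sign vector at $z^\pm$ is $p^\pm$, and its curvature is $A\pm2B+D$. This gives the stated step, and

$$1-\alpha_\pm=\frac{(A-D)(A\pm B)}{(A\mp B)(A\pm2B+D)}>0.$$

The product of these two numbers is $q$.

The vectors $z^\pm$ lie in the plane spanned by $p^+$ and $p^-$. By part 1, $z^\mp$ is $K$-orthogonal to $p^\pm$. The line search from $z^\pm$ therefore ends at a multiple of $z^\mp$, and the tail coordinates show that the multiple is $1-\alpha_\pm$. The loss ratio is the squared $K$-cosine between $p^+$ and $p^-$, which equals $q\ge(13/19)^2$. Lastly,

$$1-q=\frac{4(AD-B^2)}{(A+D)^2-4B^2},$$

and the denominator lies in $[3A^2/4,2A^2]$.

*Part 3.* For $v\in[0,1]^J$, the curvature of $(-1,v)$ is

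$$\phi(v)=(b_\star-b_J^\top v)^2+c_\star+2\sum_{j\in J}b_j^2v_j^2.$$

We have $\partial_j\phi\le-2b_j(3S-2b_j)<0$, so $\phi(w)\ge\phi(\mathbf 1)$. The inner products of $g^-$ with $(-1,w)$ and $(-1,\mathbf 1)$ are $(1+u)|g_\star^-|$ and $2|g_\star^-|$. Hence the GD ratio $R$ satisfies $1-R\le\frac14(1+u)^2(1-q)$, which is the claim. ∎

Note that $u\ge1/r$ and $1-u\ge\min_jw_j$. Together with the formulas above, this gives

$$\lambda_{\min}(K),\ \|\mathcal H_0\|,\ A-D,\ b_j,\ |g_j^\pm|,\ \alpha_\pm,\ 1-q,\ u,\ \bar g,\ \Theta\ \in[\kappa^{-C},\kappa^C].\tag{A.2}$$

### A.3 Proof of Proposition 3.2

*Part 1.* Along diagonal perturbations the sign vectors are locally constant. The two steps are then the $K$-orthogonal projections along $p^-$ and $p^+$. Their product has eigenvalue $q$ on $z^-$, eigenvalue $0$ on $p^-$, and eigenvalue $1$ on

$$\mathcal F=\{f:(p^+)^\top Kf=(p^-)^\top Kf=0\},\qquad\dim\mathcal F=r-2.$$

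If $z=a_1z^-+a_2p^-+f$ with $f\in\mathcal F$, then

$$(p^+)^\top Kz=a_2(D-A),\qquad(p^-)^\top Kz=2a_1|g_\star^-|+a_2(A-2B+D).$$

By (A.2), each of the three components has norm at most $\kappa^C\|z\|$.

Now take an off-diagonal perturbation $X$ at either point of the cycle, and drop the superscripts. By (2.1), the gradient variation is

$$\dot G_{ij}=4m_im_j\sigma_j\chi_{ij}(X),\qquad\dot G_{ji}=4m_im_j\sigma_i\chi_{ij}(X).$$

Differentiate the polar decomposition $G=PH$ at $P=\operatorname{diag}(p)$ and $H=\operatorname{diag}(|g|)$. Since $P^\top\dot P$ is skew and $\dot H$ is symmetric,

$$\dot P_{ij}=\frac{\dot G_{ij}-p_ip_j\dot G_{ji}}{|g_i|+|g_j|},\qquad\dot P_{ji}=-p_ip_j\dot P_{ij},\qquad\dot P_{jj}=0,$$

where entries indexed by $ji$ are absent if $i>r$.

Both variations are off-diagonal. Hence the step $\langle G,P\rangle/\langle P,\mathcal H_0P\rangle$ has zero variation, and the linearized update is $X\mapsto X-\alpha\dot P$. It preserves the block of each pair and multiplies $\chi_{ij}$ by $1-\theta_{ij}$. After the final projection, the matrix representing $\chi_{ij}$ is an eigenvector of $\mathcal M$ with eigenvalue $\pi_{ij}$, and $\ker\mathcal H_0$ is annihilated. These off-diagonal eigenvectors are orthogonal to each other and to the kernel.

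To define $|\cdot|$, keep $\|\cdot\|$ on $\mathbb Rz^-$, $\mathbb Rp^-$, $\mathcal F$, and the off-diagonal space, and declare these four spaces orthogonal.

*Part 2.* Put $\varkappa=\max\{2,\sigma_{\max}/\sigma_{\min}\}$, so that $b_\star\ge4\varkappa b_{\max}$. We have

$$\frac{\alpha_\pm}{|g_\star^\pm|}\le\frac2{(b_\star-S)^2}\le\frac{32}{9b_\star^2},\qquad4m_im_j=\frac{b_ib_j}{\sigma_i\sigma_j}\quad(i\le r).$$

It suffices to prove $\theta_{ij}^\pm\le2$. There are four cases.

- If $\{i,j\}=\{\star,l\}$ with $l\in J$, then
$$\theta\le\frac{32b_l}{9b_\star}\frac{(\sigma_\star+\sigma_l)^2}{\sigma_\star\sigma_l}\le\frac89\frac{(1+\varkappa)^2}{\varkappa^2}\le2.$$
- Suppose $i,j\in J$. For either sign of $\tau$, (A.1) and $g_j\ge b_j^2$ give
$$\frac{g_j}{|g_\star|}=\frac{b_j(2b_j+\tau)}{2S_2+\tau S}\ge\frac{b_j^2}{2b_{\max}S}.$$
Hence $\theta\le32\varkappa b_{\max}S/(9b_\star^2)\le2/9$.
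- If $i>r$ and $j=\star$, then $\theta\le32s_i/(9m_\star)\le16/9$.
- If $i>r$ and $j\in J$, then $\theta\le s_i/s_j<1$.

For the norm bound, $\|K\|\le\operatorname{tr}K=A+3S_2\le2A$. The other nonzero eigenvalues of $\mathcal H_0$ are $4m_im_j(\sigma_i^2+\sigma_j^2)$. They are at most $2\varkappa b_ib_j\le A$ for $i\le r$, and at most $b_j^2\le A$ for $i>r$.

*Part 3.* On the admissible range, $q$ and $\pi_{ij}$ are rational functions of $\mu^2$. It is enough to show that $\pi_{ij}^2\ne q^2$ for large $\mu$. In this limit $c_\star\asymp b_\star$, and (A.1) gives

$$\alpha_\pm\sim4S_2b_\star^{-2},\qquad\tau_\pm=O(b_\star^{-1}),\qquad\tau_++\tau_-\asymp b_\star^{-1}.$$

Both $q$ and $\pi_{ij}$ tend to one, so we only need $\pi_{ij}\ne q$.

If $\star\in\{i,j\}$, then $1-\pi_{ij}\asymp b_\star^{-1}$, whereas $1-q\asymp b_\star^{-2}$. Otherwise $\theta_{ij}^\pm=\alpha_\pm\phi_0/(1+\phi_1\tau_\pm)$, with $\phi_0\ge0$ and $\phi_1>0$ independent of $\mu$. Then $(1-\pi_{ij})/(1-q)\to\phi_0$, which settles the case $\phi_0\ne1$. If $\phi_0=1$, then $\pi_{ij}-q\sim4S_2\phi_1b_\star^{-2}(\tau_++\tau_-)>0$. ∎

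### A.4 Empirical Curvature Estimates

Let $\mathsf T_N=N^{-1}\sum_nx_n^{\otimes4}$, and let $\mathsf T_0=\mathbb Ex^{\otimes4}$ for the aligned input $\bar u=e_\star$. We view these tensors as bilinear forms on $d\times d$ matrices. Note that $\|\mathsf T_0\|\le\mathbb E\|x\|^4\le\kappa^C$.

**Lemma A.1.** *If $\varepsilon_N\le1$, then $\|\mathsf T_N-\mathsf T_0\|\le\kappa^C\Delta_0$ with probability at least $1-\zeta$.*

*Proof.* For independent centered random vectors $Y_n$ in a Hilbert space and $p\ge2$, [12, Theorem 4.1] gives

$$\Big\|\sum_nY_n\Big\|_{L^p}\le C\sqrt p\Big(\sum_n\mathbb E\|Y_n\|^2\Big)^{1/2}+Cp\,\Big\|\max_n\|Y_n\|\Big\|_{L^p}.$$

Take $Y_n=x_n^{\otimes4}-\mathbb Ex^{\otimes4}$ and $p=\log(e^2/\zeta)$. Minkowski's inequality gives $\big\|\|x\|^2\big\|_{L^{2p}}\le Cp(\mu^2+\sum_is_i)$. Thus $\|Y_n\|_{L^p}\le Cp^2\kappa^2$, and likewise $\|Y_n\|_{L^2}\le C\kappa^2$. Hence

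$$\|\mathsf T_N-\mathbb Ex^{\otimes4}\|_{L^p}\le C\kappa^2\Big(\sqrt{p/N}+p^{3/p}(p^3/N)^{1-1/p}\Big)\le C\kappa^2\varepsilon_N.$$

By Markov's inequality, $e$ times this bound holds outside an event of probability $e^{-p}\le\zeta$.

Finally, $x'=x+\mu(e_\star-\bar u)$ is an aligned input, and $\|x^{\otimes4}-x'^{\otimes4}\|\le4\mu\delta\max\{\|x\|,\|x'\|\}^3$. Taking expectations bounds the remaining term by $\kappa^C\delta$. ∎

From now on we work on this event and assume $\Delta_0\le1$. Define

$$F(X;\mathsf T,t)=\tfrac12\mathsf T[Y,Y],\qquad Y=XW_\star^\top+W_\star X^\top+tXX^\top.$$

Then $\mathcal L_N(W_\star+tX)=t^2F(X;\mathsf T_N,t)$ and $F(\cdot\,;\mathsf T_0,0)=Q$.

The polynomial $F$ is built from a bounded number of multilinear maps of norm at most $\kappa^C$. On the unit ball about $W_\star$, the Hessian of $\mathcal L_N$ is therefore $\kappa^C$-Lipschitz, and

$$\begin{gathered}\|\nabla^2\mathcal L_N(W)-\mathcal H_0\|\le\kappa^C(\Delta_0+\|W-W_\star\|),\\ \|\nabla\mathcal L_N(W)\|^2\le\kappa^C\mathcal L_N(W),\qquad\mathcal L_N(W)\le\kappa^C\|W-W_\star\|^2.\end{gathered}\tag{A.3}$$

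The gradient bound uses Cauchy–Schwarz for the positive semidefinite form $\mathsf T_N$.

### A.5 Two Muon Steps

Let $W_\star\Omega(Z)$ be the orthogonal projection of $Z$ onto $\ker\mathcal H_0$. The map $\Omega$ is linear, skew-valued, and of norm at most one. If two Muon steps take $W_\star+Z$ to $W_\star+Z'$, define

$$\Phi(Z)=(W_\star+Z')e^{-\Omega(Z')}-W_\star.$$

The loss is invariant under right rotations, and Muon commutes with them. Thus $W_\star+\Phi^n(W_0-W_\star)$ is a right rotation of $W_{2n}^{\rm M}$, and all losses can be read from the orbit of $\Phi$.

**Lemma A.2.** *Let $Z=t(Z_{\rm bal}+\xi)$ with $t>0$, and put $\eta=\Delta_0+t+|\xi|$. If $\eta\le\kappa^{-C}$, then $\Phi$ is defined and smooth near $Z$, and*

$$|t^{-1}\Phi(Z)-qZ_{\rm bal}-\mathcal M\xi|\le\kappa^C(\Delta_0+t+|\xi|^2),\qquad|\Phi'(Z)-\mathcal M|\le\kappa^C\eta.\tag{A.4}$$

*Both loss ratios are within $\kappa^C\eta$ of $q$. Also, $\mathcal L_N(W_\star+Z)/(t^2Q(Z_{\rm bal}))$ is within $\kappa^C\eta$ of one.*

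*Proof.* Call a map *tame* at a point if it is smooth on the ball of radius $\kappa^{-C}$ about that point, with its value and first two derivatives bounded there by $\kappa^C$. A bounded number of products and compositions preserves tameness. So does division by a tame function whose central value is at least $\kappa^{-C}$.

Let $X_0$ be $Z_{\rm bal}$ or its first Muon iterate for $Q$. We show that the Muon step $\Psi(X;\mathsf T,t)$ for $F$ is tame at $(X_0,\mathsf T_0,0)$.

The gradient $\nabla_XF$ is tame, and by (A.2) its smallest singular value at the center is at least $\kappa^{-C}$. Differentiating

$$H^{-1/2}=\frac2\pi\int_0^\infty(H+v^2I)^{-1}dv$$

bounds the $l$-th derivative of $H\mapsto H^{-1/2}$ by $C\lambda_{\min}(H)^{-l-1/2}$ for $l=1,2$. Hence $P=\operatorname{polar}(\nabla_XF)$ is tame.

Put $\psi(\alpha)=\partial_\alpha F(X-\alpha P;\mathsf T,t)$. At the center, $\psi$ is affine, with slope at least $\kappa^{-C}$ and with a zero $\alpha^0\in[\kappa^{-C},1]$. On a smaller ball of radius $\kappa^{-C}$ we therefore have

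$$\psi(0)<0<\psi(2\alpha^0),\qquad\psi'\ge\kappa^{-C}\ \text{ on }[0,2\alpha^0].$$

The unique zero in this interval is the line-search step. Differentiating $\psi=0$ implicitly twice shows that the step is tame, and hence so is $\Psi$.

In scaled variables, the rotation in the definition of $\Phi$ is

$$X\longmapsto Xe^{-t\Omega(X)}-W_\star\Omega(X)\int_0^1e^{-vt\Omega(X)}dv.$$

This map is tame, and at $t=0$ it is the projection onto $(\ker\mathcal H_0)^\perp$.

Consequently $t^{-1}\Phi(tX)$ is the value at $(X,\mathsf T_N,t)$ of a map that is tame at $(Z_{\rm bal},\mathsf T_0,0)$. Its central value is $qZ_{\rm bal}$, and its central $X$-derivative is $\mathcal M$. Taylor's theorem and Lemma A.1 give (A.4). The two loss ratios and $F/Q(Z_{\rm bal})$ are tame with central values $q$, $q$, and $1$, which gives the remaining claims. ∎

### A.6 The GD Trajectory

We control GD through almost monotone quantities, without tracking its quadratic trajectory. Set

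$$L=\|\mathcal H_0\|,\qquad\beta=\frac{\sqrt u\,A}3,\qquad h=\frac{\beta^2}{8L},\qquad\nu=\frac{12rb_{\min}^2}h.$$

All four numbers lie in $[\kappa^{-C},\kappa^C]$. In this subsection $W_k=W_k^{\rm G}$, $R_k=R_k^{\rm G}$, and $\mathcal L_k=\mathcal L_N(W_k)$.

**Lemma A.3.** *There are a universal $C_2$ and a sample-dependent $t_N>0$ with the following property. Suppose (4.1) holds and $\Delta\le\kappa^{-C_2}$. Put $t=\|W_0-W_\star\|$. Let $\bar T=\infty$ if $t\le t_N$, and let $\bar T=1/t$ otherwise. For every integer $k\le\bar T$, the $k$-th GD step exists and*

$$R_k\ge q+(1+u/6)\bar g.\tag{A.5}$$

*If $\nu\le1/2$, then also $\mathcal L_k\ge\kappa^{-C}e^{-6\nu k}\mathcal L_0$.*

*Proof.* Write $G_k=\nabla\mathcal L_N(W_k)$, $\widehat G_k=G_k/\|G_k\|$, $E_k=W_{k+1}-W_k$, and $\ell_k=\sum_{i<k}\|E_i\|$. Let $H_k$ be the average Hessian on the segment $[W_k,W_{k+1}]$. Fix a radius $\eta=\kappa^{-C_3}$ with $C_3$ large, and then take $C_2$ much larger than $C_3$. By (A.3),

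$$G_0=t\big(\mathcal H_0Z_{\rm bal}+O(\kappa^C\Delta)\big),\qquad\mathcal L_0=t^2\big(Q(Z_{\rm bal})+O(\kappa^C\Delta)\big).\tag{A.6}$$

*Step 1: the steps stay short.* The unit vectors $\hat g=(-1,w)/\sqrt{1+u}$ and $v=(u,w)/\sqrt{u(1+u)}$ are orthogonal. Since $w^\top K_{JJ}w\le3uS_2\le3uA/16$,

$$-v^\top K\hat g=\frac{uA+(1-u)b_\star b_J^\top w-w^\top K_{JJ}w}{\sqrt u\,(1+u)}\ge\beta.\tag{A.7}$$

We prove the following claim by induction: if $\ell_k\le\eta$, then $G_k\ne0$, and $|\langle Y,\mathcal H_0\widehat G_k\rangle|\ge\beta/2$ for some unit matrix $Y$. For $k=0$ this follows from (A.6) and (A.7).

Suppose $\ell_k\le\eta$ and the claim holds through $k$. Cauchy–Schwarz gives $\langle\widehat G_k,\mathcal H_0\widehat G_k\rangle\ge\beta^2/(4L)=2h$. By (A.3), the curvature along the search ray lies in $[h,2L]$ up to distance $\eta$. Also $\|G_k\|\le\kappa^C\sqrt{\mathcal L_0}\le\kappa^Ct<h\eta$. The first line minimizer thus lies on this part of the ray, and

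$$\frac{\|G_k\|}{2L}\le\|E_k\|\le\frac{\|G_k\|}h\le\kappa^Ct,\qquad\mathcal L_k-\mathcal L_{k+1}\ge\frac h2\|E_k\|^2.\tag{A.8}$$

For $i\le k$, put $\beta_i=\|G_{i+1}\|/\|E_i\|$. We have $G_{i+1}=G_i+H_iE_i$ and $G_{i+1}\perp G_i$. Hence $\beta_i$ is the norm of the component of $H_i\widehat G_i$ orthogonal to $\widehat G_i$, and this component is parallel to $G_{i+1}$. By (A.7), $\beta_0\ge\beta-\kappa^C\eta$. For $i<k$, symmetry of the Hessians gives

$$\beta_{i+1}\ge|\langle\widehat G_i,H_{i+1}\widehat G_{i+1}\rangle|\ge\beta_i-\|H_{i+1}-H_i\|\ge\beta_i-\kappa^C(\|E_i\|+\|E_{i+1}\|).$$

Since $\ell_{k+1}\le2\eta$, summing yields $\beta_k\ge\beta-\kappa^C\eta$. Thus $G_{k+1}\ne0$, and by (A.3) the claim holds at $k+1$ with $Y=\widehat G_k$.

*Step 2: the path length.* By (A.8), $\ell_k^2\le2k\mathcal L_0/h\le\kappa^Ckt^2$. So $\ell_k\le\eta$ for all $k\le1/t+2$.

For the infinite horizon we use the Łojasiewicz gradient inequality for analytic functions (see [11]). It gives $\|\nabla\mathcal L_N\|\ge c'\mathcal L_N^{\varsigma}$ near $W_\star$, for some $c'>0$ and $\varsigma\in(0,1)$. While the iterates stay in that neighborhood and $\ell_k\le\eta$, concavity and (A.8) give

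$$\mathcal L_k^{1-\varsigma}-\mathcal L_{k+1}^{1-\varsigma}\ge(1-\varsigma)\mathcal L_k^{-\varsigma}\,\frac h{4L}\|G_k\|\|E_k\|\ge c''\|E_k\|,$$

with $c''>0$ independent of $W_0$. Hence $\ell_{k+1}\le\mathcal L_0^{1-\varsigma}/c''$, which tends to zero with $t$. For $t\le t_N$, both conditions therefore persist for all $k$.

*Step 3: the loss ratios almost increase.* Let $a(W)\in\mathbb R^N$ be the residual vector divided by $\sqrt N$, so that $\mathcal L_N=\|a\|^2/2$. Put $a_k=a(W_k)$ and $n_k=\|a_k\|$. The map $a$ is quadratic:

$$a(W_k+E)=a_k+\mathcal J_kE+\mathcal B(E,E),$$

where $\mathcal B$ is symmetric and bilinear, with norm at most $\|\mathsf T_N\|^{1/2}\le\kappa^C$. Hence

$$a_{k+2}-a_{k+1}=\mathcal J_kE_{k+1}+\mathcal B(2E_k+E_{k+1},E_{k+1}),\qquad a_k-a_{k+1}=-\mathcal J_{k+1}E_k+\mathcal B(E_k,E_k).$$

Pair the first identity with $a_k$ and the second with $a_{k+1}$, and add. The linear terms vanish, because $\mathcal J_k^\top a_k=G_k$ and $G_k\perp G_{k+1}$. The left sides sum to $\langle a_k,a_{k+2}\rangle-n_{k+1}^2$. Using (A.8), we obtain

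$$n_{k+1}^2\le n_kn_{k+2}+\kappa^Cn_k(\|E_k\|^2+\|E_{k+1}\|^2)\le n_kn_{k+2}+\kappa^Cn_k^2(n_k-n_{k+2}).$$

Divide by $n_k^2$ and use $\sqrt{R_kR_{k+1}}\le(R_k+R_{k+1})/2$. This gives $R_{k+1}\ge R_k-\kappa^C(n_k-n_{k+2})$. The errors telescope, so

$$R_l\ge R_k-\kappa^Ct\qquad(k\le l\le\bar T).\tag{A.9}$$

On the first segment, the Hessian is within $\kappa^C\Delta$ of $\mathcal H_0$. By (A.6) and Proposition 3.1, $R_0\ge q+(1+u/3)\bar g-\kappa^C\Delta$. Now (A.9) and (A.2) give (A.5).

*Step 4: a slow mode.* Assume $\nu\le1/2$. Choose $j_0\in J$ with $b_{j_0}=b_{\min}$. Let $\Pi$ be the spectral projector of $K$ for eigenvalues at most $12rb_{\min}^2$. Since $K_{j_0j_0}=3b_{\min}^2$, we have $\|(I-\Pi)e_{j_0}\|^2\le1/(4r)$. Since $z_{j_0}^-=1$ and $\|z^-\|\le\sqrt r$, it follows that $\|\Pi z^-\|\ge1/2$.

Thus $K$ has a unit eigenvector $v$, with eigenvalue $\lambda\le\nu h$, such that $|v^\top z^-|\ge1/(2\sqrt r)$. Put $y_k=\langle\operatorname{diag}(v),G_k\rangle$. By (A.6), $|y_0|\ge\kappa^{-C}t$. Writing $E_k=-\alpha_kG_k$, with $\alpha_k\le1/h$, we get

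$$y_{k+1}=(1-\alpha_k\lambda)y_k+\langle\operatorname{diag}(v),(H_k-\mathcal H_0)E_k\rangle.$$

By (A.3) and (A.8), the last term is at most $\kappa^C(k+1)\Delta t$ in absolute value. Since $1-\nu\ge e^{-2\nu}$,

$$|y_k|\ge t\big(\kappa^{-C}e^{-2\nu k}-\kappa^Ck^2\Delta\big).$$

Whenever the second term is at most half the first, (A.3) gives $\mathcal L_k\ge\kappa^{-C_4}e^{-4\nu k}\mathcal L_0$, with $C_4$ independent of $C_2$. For large $C_2$ this applies to all $k\le k_1:=\lceil C_4\nu^{-1}\log\kappa\rceil$, and $k_1\le\bar T$.

In particular $\mathcal L_{k_1}\ge e^{-5\nu k_1}\mathcal L_0$, so $R_k\ge e^{-5\nu}$ for some $k<k_1$. By (A.9), all later ratios up to $\bar T$ are at least $e^{-6\nu}$. This proves the last assertion. ∎

### A.7 Proof of Theorem 4.1

Put $\Lambda=\Theta/q$ and $t=\|W_0-W_\star\|\le\varepsilon$. Condition (4.3) says that $\Delta\Lambda^{T/2}\le\kappa^{-C_1/2}$. Write

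$$\Phi^n(W_0-W_\star)=tq^n(Z_{\rm bal}+\xi_n).$$

By (A.2) and Lemma A.2, we can fix $\bar\kappa=\kappa^C$ such that $|\xi_0|\le\bar\kappa\Delta$, $(\Lambda-1)^{-1}\le\bar\kappa$, and

$$|\xi_{n+1}|\le\Lambda|\xi_n|+\bar\kappa(\Delta+|\xi_n|^2)\qquad\text{whenever }\Delta+|\xi_n|\le1/\bar\kappa.$$

We claim that $|\xi_n|\le3\bar\kappa^2\Delta\Lambda^n$ for $2n\le T$. If this holds before $n$, the recurrence applies at those indices, and

$$\Lambda^{-n}|\xi_n|\le\bar\kappa\Delta+\bar\kappa\sum_{l<n}\Lambda^{-l-1}\big(\Delta+9\bar\kappa^4\Delta^2\Lambda^{2l}\big)\le2\bar\kappa^2\Delta+9\bar\kappa^6\Delta^2\Lambda^n\le3\bar\kappa^2\Delta$$

for large $C_1$. This proves the claim.

Lemma A.2 now gives $|R_k^{\rm M}-q|\le u\bar g/6$ for $k<T$, and $\mathcal L_N(W_k^{\rm M})\le2q^k\mathcal L_N(W_0)$ for $k\le T$. Moreover $T\le\kappa^C\log(1/\Delta)\le1/t$, so (A.5) applies and proves (4.4). Since $R_k^{\rm G}\le1$, we also get $R_k^{\rm M}\le(1-\bar g)R_k^{\rm G}$. Multiplying over $k$ gives the comparison of losses.

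Now assume (3.1), let $\omega$ be in the stated range, and take the largest $T$ allowed by (4.3). Then $2q^T\le5\kappa^{C_1}\Delta^2\le\omega$, so $T^{\rm M}(\omega)\le T$. The bound $R_k^{\rm M}\le(1+q)/2$ gives the first inequality in (4.5).

For the second inequality, $L\le2A$ gives $h\ge uA/144$. In addition,

$$1-q\ge\alpha_-\ge\frac{|g_\star^-|}A,\qquad u|g_\star^-|=\frac{\|g_J^-\|^2}{\|g_J^-\|_1}\ge\frac{b_{\max}^2}{\sqrt r}.$$

Therefore, for a universal $c_0$,

$$\frac{1-q}{36\nu}\ge c_0\,r^{-3/2}(b_{\max}/b_{\min})^2.$$

If $\nu>1/2$, the left side is less than one, and $T^{\rm G}(\omega)\ge T^{\rm M}(\omega)$ follows from (4.4).

If $\nu\le1/2$, consider $k\le\log(1/\omega)/(12\nu)$. Such $k$ are at most $1/t$, because $\omega\ge\Delta^2$ and $t\le\Delta$. Lemma A.3 bounds GD's relative loss at these steps below by $\kappa^{-C}\sqrt\omega>\omega$. Hence

$$T^{\rm G}(\omega)\ge\frac{\log(1/\omega)}{12\nu}\ge\frac{1-q}{36\nu}\,T^{\rm M}(\omega).\qquad∎$$

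### A.8 Proof of Theorem 4.2

The hypothesis forces $\vartheta>0$. By Proposition 3.2, the matrix space is the $|\cdot|$-orthogonal sum of $\mathbb RZ_{\rm bal}$ and two $\mathcal M$-invariant spaces $\mathcal V_s$ and $\mathcal V_u$. The eigenvalues have modulus at most $q-\vartheta$ on $\mathcal V_s$, and at least $q+\vartheta$ on $\mathcal V_u$.

Write points as $t(Z_{\rm bal}+\xi)$ with $\xi\in\mathcal V_s\oplus\mathcal V_u$. By (A.4), $\Phi$ acts in these coordinates as

$$t'=t\big(q+\mathcal E_0(t,\xi)\big),\qquad\xi'=q^{-1}\mathcal M\xi+\mathcal E_s(t,\xi)+\mathcal E_u(t,\xi).$$

The error terms are continuous, and $\mathcal E_s,\mathcal E_u$ take values in $\mathcal V_s,\mathcal V_u$. Suppose $t\le\Delta_0$ and both components of $\xi$ have norm at most $\eta\le\kappa^{-C}$. Then each error is at most $\bar\kappa(2\Delta_0+\eta^2)$, for a fixed $\bar\kappa=\kappa^C$.

Choose $\eta=4\bar\kappa\Delta_0/\vartheta\le4\bar\kappa\vartheta\kappa^{-C_1}$. For large $C_1$, each error is then at most $\vartheta\eta$.

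Let $\mathcal K$ be the set of sequences $(y_n)_{n\ge0}$ in the closed $\eta$-ball of $\mathcal V_u$. It is convex, and it is compact in the product topology. Fix $t\le\Delta_0$. Given $y\in\mathcal K$, start from $t_0=t$ and $v_0=0$, and define

$$t_{n+1}=t_n(q+\mathcal E_0),\qquad v_{n+1}=q^{-1}\mathcal Mv_n+\mathcal E_s,\qquad\tilde y_n=q\,(\mathcal M|_{\mathcal V_u})^{-1}(y_{n+1}-\mathcal E_u),$$

with all errors evaluated at $(t_n,v_n+y_n)$. By induction, $0<t_{n+1}\le t_n$ and

$$|v_{n+1}|\le(1-\vartheta/q)\eta+\vartheta\eta\le\eta,\qquad|\tilde y_n|\le\frac{q(1+\vartheta)}{q+\vartheta}\,\eta\le\eta.$$

Each $\tilde y_n$ depends continuously on finitely many entries of $y$. So $y\mapsto\tilde y$ is a continuous self-map of $\mathcal K$, and the Schauder–Tychonoff theorem gives a fixed point. For this fixed point, $\widehat Z_n=t_n(Z_{\rm bal}+v_n+y_n)$ is an orbit of $\Phi$. Set $\widehat W_0=W_\star+\widehat Z_0$. Its distance from $W_\star+tZ_{\rm bal}$ is at most $\kappa^Ct\eta\le t\sqrt{\Delta_0}$.

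*Part 1.* Lemma A.2 applies at every $\widehat Z_n$, so $|R_k^{\rm M}-q|\le u\bar g/6$ for all $k$. The start satisfies (4.1) with parameter $2\sqrt{\Delta_0}$. When $2t\le t_N$, Lemma A.3 applies with $\bar T=\infty$. This gives the gap for all $k$. The derivation of (4.5) in Appendix A.7 now applies to every $\omega\le\kappa^{-C_1}$, since the lower bound on $\omega$ served only to stay within the horizons.

*Part 2.* Put $\epsilon_n=|\Phi^n(W_0-W_\star)-\widehat Z_n|/t_n$, so that $\epsilon_0\le\kappa^C\varepsilon$. While $\epsilon_n\le\kappa^{-C_1/2}$, (A.4) and (A.2) give $|\Phi'|\le\Theta q^{-1/2}$ on the segment joining the two orbit points. Also $t_{n+1}\ge q^{3/2}t_n$. Thus $\epsilon_{n+1}\le(\Theta/q)^2\epsilon_n$, and by induction $\epsilon_n\le\kappa^{C-C_1}$ for $2n\le T$.

Lemma A.2 therefore gives $|R_k^{\rm M}-q|\le u\bar g/6$ for $k<T$. The start satisfies (4.1) with parameter $2(\sqrt{\Delta_0}+\varepsilon)$, so Lemma A.3 again applies with $\bar T=\infty$. ∎

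### A.9 Proof of Theorem 4.3

We first construct the reversal for $Q$ on diagonal matrices. Asymptotic notation refers to $\mu\to\infty$ with the other parameters fixed. Choose $j_0\in J$ with $b_{j_0}=b_{\min}$, and put $\lambda=2b_{\min}^2$.

Eliminating $z_\star$ from $g=Kz$ gives

$$g_J=\Sigma z_J+\frac{b_\star g_\star}A\,b_J,\qquad\Sigma=\operatorname{diag}(2b_j^2)+\frac{c_\star}Ab_Jb_J^\top\longrightarrow\operatorname{diag}(2b_j^2).\tag{A.10}$$

By block inversion, $K^{-1}$ tends to the diagonal matrix with entry $0$ at $\star$ and entries $1/(2b_j^2)$ on $J$. Hence $\lambda_{\min}(K)\to\lambda$. The top eigenvalue is $\lambda_1=A+O(1)$, its eigenvector tends to $e_\star$, and the other eigenvalues are $O(1)$. By (A.1),

$$u\to u_*=\sum_{j\in J}b_j^4/S_2^2\in(0,1),\qquad\text{so}\qquad\psi_*:=(1+u_*)^2/u_*>4.$$

*Step 1: a rate for GD at all times.* Split the $k$-th GD gradient into its top eigencomponent and the remainder. Let $u_k$ be the squared norm of the remainder divided by that of the top component. Let $\bar\lambda_k$ and $V_k$ be the mean and variance of the normalized spectral measure of the remainder. Direct calculation gives

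$$\alpha_k=\frac{1+u_k}{\lambda_1+u_k\bar\lambda_k},\qquad u_ku_{k+1}=1+\frac{(1+u_k)^2V_k}{(\lambda_1-\bar\lambda_k)^2}.$$

For starts sufficiently close in direction to $z^-$, we have $u_0=u_*+o(1)$.

As long as $|\log u_k|\le|\log u_*|+1$, we have $\alpha_k\asymp1/A$. One step reweights the spectral measure of the remainder by the function $s\mapsto(1-\alpha_ks)^2$. On the bounded interval containing its support, this function lies in $(0,1]$ and has derivative at most $-\alpha_k$. Its covariance with $s$ is therefore at most $-\alpha_kV_k$, which gives

$$\bar\lambda_k-\bar\lambda_{k+1}\ge\alpha_kV_k.$$

Summing over these steps gives $\sum_kV_k=O(A)$, and hence $\sum_k|\log(u_ku_{k+1})|=O(1/A)$. By induction, $(-1)^k\log u_k=\log u_*+o(1)$ uniformly over all $k\ge0$. Since $(1+u)^2/u$ is invariant under $u\mapsto1/u$,

$$1-R_k^{\rm G}\ge\frac{(1+u_k)^2}{(\lambda_1+u_k\bar\lambda_k)\big(\lambda_1^{-1}+u_k/\lambda_{\min}(K)\big)}=(\psi_*+o(1))\frac\lambda A\qquad(k\ge0).\tag{A.11}$$

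*Step 2: a slow invariant cone for Muon.* For a fixed $\iota\in(0,1)$, let

$$\mathcal C=\big\{z:\ z_{j_0}>0,\quad|z_j|<\iota z_{j_0}\ \ (j\in J\setminus\{j_0\}),\quad|g_\star|\le\|g_J\|_1\big\},\qquad g=Kz.$$

On $\mathcal C$, (A.10) gives $|g_\star|=O(z_{j_0})$ and $g_j=2b_j^2z_j+o(1)z_{j_0}$ for $j\in J$. Hence $\|g\|_1\le(2\lambda+O(\iota)+o(1))z_{j_0}$.

Suppose $g$ has no zero coordinate, and let $p=\operatorname{sign}(g)$. We have $p^\top Kp=(1+o(1))A$ and $z^\top Kz\ge\lambda z_{j_0}^2$. The Muon step therefore satisfies $\alpha=o(1)z_{j_0}$, and

$$1-R^{\rm M}=\frac{\|g\|_1^2}{(p^\top Kp)(z^\top Kz)}\le(4+O(\iota)+o(1))\frac\lambda A.\tag{A.12}$$

Fix $\iota$ so small that, for large $\mu$, this bound is strictly below the bound in (A.11).

The step preserves $\mathcal C$. The coordinate $z_{j_0}$ decreases by $\alpha$. If $|z_j|\ge\iota z_{j_0}/2$, then $g_j$ has the sign of $z_j$, so $|z_j|$ becomes $|z_j|-\alpha<\iota(z_{j_0}-\alpha)$. Otherwise $|z_j|+\alpha<\iota(z_{j_0}-\alpha)$. Finally, the new gradient is orthogonal to $p$, which gives the last condition in $\mathcal C$.

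*Step 3: reaching the cone.* Fix a vector $g^\dagger$, independent of $\mu$, with $g_\star^\dagger=-1$ and a positive tail summing to one. Choose the tail so concentrated at $j_0$ that $z^\dagger=K^{-1}g^\dagger\in\mathcal C$ for large $\mu$.

Put $a=1/|g_\star^-|$ and $f=z^\dagger-az^-$. Then $(Kf)_\star=0$ and $\sum_{j\in J}(Kf)_j=0$, so $f\in\mathcal F$. Start from

$$z_0=aq^{-n}z^-+f.$$

The orbit of $aq^{-n}z^-$ consists of points $a_kz^\pm$ with $a_k\ge a$ for $k\le2n$. Adding $f$ leaves the $\star$ coordinate of the gradient unchanged. By Proposition 3.1, the tail coordinates become

$$a_kg_j^\pm+(Kf)_j\ge ag_j^-+(Kf)_j=g_j^\dagger>0.$$

The sign vectors are thus unchanged. Since $f\in\mathcal F$, so are the step lengths. Hence $z_{2n}=z^\dagger$.

The direction of $z_0$ is within $\kappa^Cq^n$ of that of $z^-$. Take the least $n\ge1$ with $\kappa^Cq^n\le\varepsilon/4$. Then $k_\varepsilon=2n$ has the stated bound.

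We next exclude zero gradient coordinates. Any sign vectors $p,p'$ satisfy $|p^\top Kp'|\ge A-2B-D>0$. So the line-search projection along $p'$ maps the hyperplane $\{p^\top Kz=0\}$ bijectively onto $\{p'^\top Kz=0\}$. The image of any nonempty product of these projections is therefore such a hyperplane, and no coordinate of $Kz$ vanishes identically on it. Consequently, the starts whose orbit ever meets a zero coordinate lie in countably many hyperplanes.

Perturb $z_0$ slightly to avoid them. We still have $z_{2n}\in\mathcal C$, because the last condition in $\mathcal C$ is automatic after a line search and the other conditions are open.

*Step 4: transfer to the empirical loss.* For this start and the loss $Q$, (A.11) and (A.12) bound $R_k^{\rm M}-R_k^{\rm G}$ below by a positive constant for all $k\ge k_\varepsilon$. All losses are positive, so GD has the smaller loss at every sufficiently large $T$.

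Fix such a $T$. Along the first $T$ steps, the Muon gradients have full column rank, the GD gradients are nonzero, and all line curvatures are positive. The implicit-function argument of Lemma A.2 applies at each of these steps. It shows that the iterates and loss ratios for $F$ are continuous in $(X,\mathsf T,t)$ near $(\operatorname{diag}(z_0)/\|z_0\|,\mathsf T_0,0)$.

The finitely many strict inequalities therefore persist on a neighborhood of this point. By Lemma A.1, when $\Delta_0$ and $t>0$ are small, they hold for $W_0=W_\star+tX$ with $X$ in an open ball. After shrinking the ball, all these initializations satisfy (4.1). ∎
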